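# Gain Drift in Neuro-Adaptive Formation Control: The Exponents 1/3, 1/9, 1/27, … on Smooth Periodic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the formation controller of Verginis, Xu and Topcu, in which each agent adds an adaptive feedback term to a neural network trained offline. We ask what happens to the gain of an agent whose network is exact when the network of another agent is not. For smooth dynamics and networks, and periodic or Diophantine quasi-periodic tasks, we give a complete answer for every solution with bounded formation error. Each gain either converges or equals $\lambda_i t^{3^{-\ell}}+O(1)$, where $\ell$ is a positive integer no larger than the number of agents. A finite recursion determines $\ell$ and $\lambda_i$, independently of the initial condition. In sufficiently high dimension, every assignment of levels $\ell$ that skips no level occurs on every connected graph. For ReLU networks on periodic tasks, we obtain the growth laws at the scales $t^{1/3}$ and $t^{1/9}$. The proofs rest on an $L^2$ estimate whose multiplicative constant does not depend on the sizes, ratios or ordering of the gains.

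## I. Introduction

In leader–follower formation control, a team of agents maintains prescribed offsets from a leader while each agent communicates only with its neighbors. The feedback gains needed for this task depend on the dynamics and on the whole communication graph, and an individual agent rarely knows either. A common remedy is to let each agent increase its own gain at a rate proportional to its squared local error.

Verginis, Xu and Topcu [1] combine this rule with neural controllers learned from earlier runs. Their motivation is that agents change after the data are collected, through repairs, wear or a new environment. They prove convergence with bounded gains under an inequality on the trained networks. As we note in Remark 1, that inequality forces every network to output exactly the right input along the desired motion. A change in one agent will usually destroy this property for that agent, while its teammates may retain it. Do the teammates' gains remain bounded, and if not, how fast do they grow?

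### A. Contributions

We analyze the controller of [1] without modification. Our results concern all solutions with bounded formation error. Boundedness holds for sufficiently large initial gains, and for all initial conditions under global bounds on the input matrices and a linear growth condition (Proposition 1).

Our main contribution is a classification of the gains for smooth periodic or Diophantine quasi-periodic data (Theorem 1). Agents with inexact networks have gains of order $t^{1/3}$. Their vanishing errors excite a second group, whose gains have order $t^{1/9}$. This group may excite a third at order $t^{1/27}$, and so on. No other rate of divergence is possible. We identify the groups and determine each diverging gain up to a bounded remainder.

For periodic tasks, we extend the first two growth laws to ReLU networks, the type used in [1] (Theorem 2). We then show that one nonconstant network error makes all other gains diverge, however distant the agents, even if they reproduce the training controller of [1] perfectly (Corollary 1). Finally, on any connected graph, every pattern of levels allowed by Theorem 1 is realized by affine networks once the dimension is at least the number of levels (Theorem 3).

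### B. Related Work

**Drift in adaptive control:** Gain laws driven by a squared error go back to work such as [2]. Their divergence under disturbances is classical [3], [4], and many designs address it [5]–[8]. For a single loop with a constant disturbance, the exponent $1/3$ is suggested by the elementary balance $\dot d\sim d^{-2}$, and we do not claim it as new. For multi-agent systems, [9] points out the drift of adaptive coupling gains, and [9], [10] prevent it by modifying the adaptation law. We are not aware of earlier results that determine agent-by-agent drift rates or exhibit the hierarchy $3^{-\ell}$.

**Asymptotic tracking with unknown dynamics:** The results of [1], [12] give convergence with bounded adaptive gains, under conditions along the reference that exclude a persistently varying mismatch. Funnel coupling [11] synchronizes heterogeneous agents asymptotically through unbounded gains, whose growth is imposed by prescribed funnels. In our problem the closed loop selects the rates.

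**Gains of different orders:** Systems with several large gains are related to multiparameter singular perturbations [13]. Arguments restricted to the agents with diverging gains appear in [10], [11]. Our Lyapunov function combines functions of this kind over all level sets of the gains, with weights borrowed from the Lovász extension [14]. This allows the gains to overtake one another arbitrarily often.

Section II sets up the problem and Section III states the results. Section IV works out two examples, and Section V concludes. The remaining proofs are in the Appendix.

## II. Problem Formulation

Consider followers $i\in\mathcal N=\{1,\dots,N\}$ with states $x_i=(x_{i,1},x_{i,2})\in\mathbb R^{2n}$ and dynamics
$$\dot x_{i,1}=x_{i,2},\qquad \dot x_{i,2}=f_i(x_i,t)+g_i(x_i,t)u_i. \tag{1}$$
The leader satisfies $\ddot x_{0,1}=u_0(t)$. Let $\mathcal L$ be the Laplacian of the followers' graph. Let $\mathcal B$ be the diagonal $0$–$1$ matrix that marks the agents with access to the leader, and put $H=(\mathcal L+\mathcal B)\otimes I_n$.

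**Assumption 1.** The followers' graph is undirected and connected, and $\mathcal B\neq0$.

Then $H$ is positive definite. Since $\mathcal L+\mathcal B$ is an irreducible nonsingular M-matrix, all entries $p_{ij}$ of its inverse are positive [15].

A vector without an agent index is stacked over the agents, $g=\operatorname{diag}\{g_i\}$, and $\bar u_0$ stacks $N$ copies of $u_0$. Given desired offsets $c_i$, put $\delta_i=x_{i,1}-x_{0,1}+c_i$. The locally measurable errors are
$$y=H\delta,\qquad z=\dot y+Ky,\qquad e=(y,z),$$
where $K=\operatorname{diag}\{k_i\}\otimes I_n$ and $k_i>0$. The controller of [1] is
$$u_i=u_{i,nn}-d_iz_i,\qquad \dot d_i=\mu_i|z_i|^2,\qquad d_i(0)>0,\quad\mu_i>0. \tag{2}$$
In the notation of [1], $y=e_1$, $z=e_2$ and $d_i=k_{i,2}+\hat d_{i,1}$. The network output $u_{i,nn}$ is a fixed function of the states. We also let it depend on time, for example through the leader.

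At each time, $x$ is an affine function of $e$. We may therefore define
$$G(t,e)=g(x,t),\qquad \rho(t,e)=u_{nn}(x,t)-g(x,t)^{-1}\big(\bar u_0(t)-f(x,t)\big).$$
We call $\rho$ the *mismatch*, and we call agent $i$ *exact* if $\rho_i(t,0)=0$ for all $t$. With $v_i=d_iz_i$, the closed loop is
$$\dot y=-Ky+z,\qquad \dot z=HG(t,e)\big(\rho(t,e)-v\big)+Kz-K^2y. \tag{3}$$

**Assumption 2.** The functions $G$ and $\rho$ are continuous. On each set $[0,\infty)\times\{|e|\le R\}$, they are bounded and Lipschitz in $e$ uniformly in $t$, and $G+G^\top$ is uniformly positive definite.

**Remark 1.** Assumption 3 of [1] reads $z^\top G\rho\le\kappa|z|^2$ for small $e$. Take $e=(0,sw)$, divide by $s$, and let $s\downarrow0$. This gives $w^\top G(t,0)\rho(t,0)\le0$ for every $w$, so all agents are exact. We do not impose this assumption.

We use one of the following two descriptions of the task.

**Assumption 3 (smooth case).** For $e$ in a neighborhood of $0$, $G$ and $\rho$ are $C^\infty$ functions of $(\omega t,e)$, where $\omega t\in(\mathbb R/2\pi\mathbb Z)^m$. The vector $\omega$ is Diophantine: $|\nu\cdot\omega|\ge\gamma_0|\nu|^{-s_0}$ for some $\gamma_0,s_0>0$ and all $\nu\in\mathbb Z^m\setminus\{0\}$.

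The case $m=1$ covers smooth periodic and time-invariant data. For every $m$, almost every $\omega$ is Diophantine.

**Assumption 4 (nonsmooth case).** The functions $G$ and $\rho$ are $T$-periodic in $t$, and $\rho(\cdot,0)$ is Lipschitz. For all $t$ and $w$, the following limit exists:
$$\rho'(t;w)=\lim_{s\downarrow0}\frac{\rho(t,sw)-\rho(t,0)}{s}.$$

Assumption 4 holds for ReLU networks of the agents' and leader's states when the dynamics and the leader's motion are smooth and $T$-periodic. Under Assumption 3, the same limit is $\rho'(t;w)=\partial_e\rho(t,0)w$.

Throughout, $|\cdot|$ is the Euclidean or induced norm, $L^2=L^2(0,\infty)$, and
$$\|\phi\|_t^2=\int_0^t|\phi|^2,\qquad \langle\phi\rangle=\lim_{t\to\infty}\frac1t\int_0^t\phi,\qquad \tau=1+t,\qquad G_0(t)=G(t,0).$$
For $F\subseteq\mathcal N$, the vector $\phi_F$ stacks the $\phi_i$ with $i\in F$. Our goal is to determine the growth of every $d_i$.

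## III. Main Results

### A. Solutions with Bounded Error

We first record when the errors stay bounded. The proof is a standard high-gain argument.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *If $e$ is bounded along a maximal solution, then that solution exists for all $t\ge0$ and $e(t)\to0$.*
2. *For every $R_0$ there is $d_*$ such that $e$ is bounded whenever $|e(0)|\le R_0$ and all $d_i(0)\ge d_*$.*
3. *If $G$ is globally bounded, $G+G^\top$ is globally uniformly positive definite, and $|\rho|\le C(1+|e|)$, then $e$ is bounded along every solution.*

### B. The Drift Hierarchy

Define
$$\beta_\ell=3^{-\ell},\qquad \alpha_\ell=\frac{1-\beta_\ell}{2},\qquad\text{so that}\qquad \alpha_0=0,\quad \alpha_\ell=\alpha_{\ell-1}+\beta_\ell.$$
Under Assumption 3, the following recursion sorts the agents into levels. Start with $U_0=\mathcal N$ and $q^{(1)}(t)=\rho(t,0)$. For $\ell=1,2,\dots$, proceed as follows.

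1. Put $S_\ell=\{i\in U_{\ell-1}:q_i^{(\ell)}\not\equiv0\}$ and $U_\ell=U_{\ell-1}\setminus S_\ell$. If $S_\ell$ is empty, set $L=\ell-1$ and stop.
2. For $i\in S_\ell$, put
$$\lambda_i=\Big(3^\ell\mu_i\big\langle|q_i^{(\ell)}|^2\big\rangle\Big)^{1/3},\qquad \zeta_i^{(\ell)}=q_i^{(\ell)}/\lambda_i. \tag{4}$$
For all other agents, put $\zeta_i^{(\ell)}=0$.
3. Let $\eta^{(\ell)}$ be the solution of $\dot\eta+K\eta=\zeta^{(\ell)}$ that is bounded on $\mathbb R$, and put
$$q^{(\ell+1)}=\rho'\big(t;(\eta^{(\ell)},\zeta^{(\ell)})\big)-G_0^{-1}H^{-1}\ddot\eta^{(\ell)}. \tag{5}$$

All these signals are smooth functions of $\omega t$, so the means exist and $\lambda_i>0$. The recursion stops with $L\le N$, and it does not involve the initial condition.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider any solution of (1), (2) with bounded $e$. If $i\in S_\ell$ with $1\le\ell\le L$, then*
$$d_i(t)=\lambda_i\,t^{3^{-\ell}}+O(1), \tag{6}$$
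$$(y_i,z_i)-\tau^{-\alpha_\ell}\big(\eta_i^{(\ell)},\zeta_i^{(\ell)}\big)\in L^2. \tag{7}$$
*If $i\in U_L$, then $d_i$ converges and $(y_i,z_i)\in L^2$. In particular, all gains are bounded if and only if all agents are exact.*

**Remark 2.** The exponents come from two identities that follow from (2):
$$\mu_i\|z_i\|_t^2=d_i(t)-d_i(0),\qquad 3\mu_i\|v_i\|_t^2=d_i(t)^3-d_i(0)^3. \tag{8}$$
An agent with gain $d$ has accumulated error energy of order $d$. A teammate that spends feedback energy of the same order in response acquires a gain of order $d^{1/3}$. The proof shows that all effects omitted from (5) have finite energy, which rules out intermediate exponents.

### C. ReLU Networks

Under Assumption 4, the first pass of the recursion still makes sense. It defines $S_1$, the constants $\lambda_i$ for $i\in S_1$, and, almost everywhere, a bounded periodic signal $q^{(2)}$. If $S_1$ is empty, we put $q^{(2)}=0$.

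**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and consider any solution with bounded $e$. Every inexact agent satisfies $d_i(t)=\lambda_it^{1/3}+O(1)$. Every exact agent satisfies*
$$\lim_{t\to\infty}\frac{d_i(t)}{t^{1/9}}=\Big(9\mu_i\big\langle|q_i^{(2)}|^2\big\rangle\Big)^{1/3}.$$

### D. The Role of the Graph

Call agent $i$ *locally exact* if $\rho_i(t,e)=0$ whenever $y_i=z_i=0$. The training data in [1] come from the controller $g_i^{-1}(u_0-z_i-f_i)$. A network that reproduces it has $\rho_i=-g_i^{-1}z_i$, so the agent is locally exact.

**Corollary 1.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. Suppose that agent $j$ is inexact and all other agents are locally exact. Consider any solution with bounded $e$.*

1. *If $\rho_j(\cdot,0)$ is not constant, then for every $i\ne j$,*
$$\lim_{t\to\infty}\frac{d_i(t)}{t^{1/9}}=\Big(9\mu_i\,p_{ij}^2\,\big\langle|G_{0,i}^{-1}\ddot\eta_j^{(1)}|^2\big\rangle\Big)^{1/3}>0.$$
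2. *If $\rho_j(\cdot,0)$ is constant and Assumption 3 holds, then $d_i$ converges for every $i\ne j$.*

*Proof.* Here $S_1=\{j\}$. For $i\neq j$, local exactness removes the first term in (5), leaving $q_i^{(2)}=-p_{ij}G_{0,i}^{-1}\ddot\eta_j^{(1)}$. Since $\eta_j^{(1)}$ is bounded, its second derivative vanishes exactly when it is constant. This happens exactly when $\rho_j(\cdot,0)$ is constant. Now apply Theorems 1 and 2. ∎

In this setting, distance from the inexact agent affects only the constant. Deeper levels require cancellations in (5), and the next result shows that no graph prevents them.

**Theorem 3.** *Fix a graph satisfying Assumption 1 and positive constants $k_i,\mu_i$. Let $S_1,\dots,S_L$ be any disjoint nonempty subsets of $\mathcal N$, and let $n\ge L$. For double-integrator agents and a leader at rest, there are affine networks, each using only its own agent's position, with the following property. From every initial condition, (6) holds for all $i\in S_\ell$ with some $\lambda_i>0$, and all remaining gains converge.*

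**Remark 3.** If each $g_i$ is a scalar multiple of the identity, Proposition 1 and Theorems 1 and 2 also hold on directed graphs in which every follower is reachable from the leader. Appendix F gives the proof.

## IV. Examples

Both examples are computed in closed form. They satisfy Proposition 1(3), so the conclusions hold from every initial condition.

The first example uses the graph and gains of the first experiment in [1]. Five agents form a path, agents 1, 3 and 5 observe the leader, $k_i=0.1$, and $\mu_i=0.5$. Let $g_i=I$, and let every network reproduce the training controller. After training, add $a\sin t$, with $a\neq0$, to one coordinate of $f_1$. The first column of $(\mathcal L+\mathcal B)^{-1}$ is $(11,7,3,2,1)/15$. Hence agent 1 has level 1 and all others have level 2, with
$$\lambda_1^3=\frac{3a^2}{4},\qquad \lambda_i^3=\frac{3\lambda_1p_{i1}^2}{1.01}\quad(i\ge2).$$
Thus $d_2^3:d_3^3:d_4^3:d_5^3$ tends to $49:9:4:1$. The constants of the exact agents scale as $|a|^{2/9}$, so reducing the fault by a factor of 512 reduces them only by a factor of 4.

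The second example shows a third level for scalar agents. Take the path $0-1-2-3-4$ with the leader $0$ at rest, so that $p_{ij}=\min\{i,j\}$. Let $g_i=1$, $u_{i,nn}=0$, $k_i=\sqrt2$ and $\mu_i=2/3$. An unmodeled force acts between agents 2 and 3:
$$f_2=\sin t,\qquad f_3=-\sin t,\qquad f_1=f_4=0.$$
Then $S_1=\{2,3\}$, $\lambda_2=\lambda_3=1$, and $\eta_3^{(1)}=-\eta_2^{(1)}$. At unit frequency, the map $\zeta\mapsto\ddot\eta$ divides mean squares by 3. Equation (5) gives $q_1^{(2)}=0$ and $q_4^{(2)}=\ddot\eta_2^{(1)}$, which has mean square $1/6$. Next, $q_1^{(3)}=-\ddot\eta_4^{(2)}$ has mean square $1/18$. Consequently,
$$d_2,\,d_3=t^{1/3}+O(1),\qquad d_4=t^{1/9}+O(1),\qquad d_1=t^{1/27}+O(1).$$
Agent 1 is adjacent to a disturbed agent, yet its drift is driven by the undisturbed agent at the far end of the path.

## V. Conclusion and Future Work

An exact network does not protect an agent from gain drift when a teammate's network is inexact. For smooth periodic and Diophantine quasi-periodic data, and solutions with bounded error, the possible drift exponents are $3^{-1},\dots,3^{-N}$. A finite recursion gives every diverging gain up to a bounded term. We have not classified the rates below $t^{1/9}$ for ReLU networks. Measurement noise, and directed graphs with general input matrices, also remain to be studied.

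## Appendix

Differential relations hold almost everywhere. The letter $C$ denotes constants that may depend on the solution but not on $t$.

### A. An Estimate Uniform in the Gains

Let $G(t)$ be continuous and block diagonal, with $|G|\le\bar g$ and $w^\top Gw\ge\underline g|w|^2$ for all $w$, where $\underline g>0$. Let $A=\operatorname{diag}\{a_i\}\otimes I_n$, where the $a_i(t)$ are positive, nondecreasing and $C^1$. Consider
$$\dot\xi=-HGA\xi+h \tag{9}$$
with $h$ locally square integrable.

For nonempty $F\subseteq\mathcal N$, put $V_F=\xi_F^\top(H_{FF})^{-1}\xi_F$, where $H_{FF}$ is the corresponding principal submatrix. Then
$$\dot V_F=-2\sum_{i\in F}a_i\xi_i^\top G_i\xi_i+2\xi_F^\top(H_{FF})^{-1}\big(h_F-H_{FF^c}(GA\xi)_{F^c}\big).$$
Hence there are $b,\gamma>0$, depending only on $H,\bar g,\underline g$, such that
$$\begin{aligned}
&b^{-1}|\xi_F|^2\le V_F\le b|\xi_F|^2,\\
&\dot V_F\le-2\gamma\sum_{i\in F}a_i|\xi_i|^2+2b|\xi_F|\big(|h|+|(A\xi)_{F^c}|\big).
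\end{aligned} \tag{10}$$

**Lemma 1.** *There is $C_0$, depending only on $H,\bar g,\underline g$, with the following property. If $\dot a_i(t)\to0$ for all $i$, then every solution of (9) satisfies*
$$\|A\xi\|_t\le C_0\|h\|_t+C\qquad\text{for all }t\ge0.$$

*Proof.* Put $w=A\xi$, $m_F=\min_{i\in F}a_i$ and $B=2b^2/\gamma$. Young's inequality in (10) gives
$$\dot V_F\le-\gamma\sum_{i\in F}a_i|\xi_i|^2+\frac{B}{m_F}\big(|h|^2+|w_{F^c}|^2\big). \tag{11}$$
With $\theta=\max\{2,4B/\gamma\}$, define
$$\Delta_F=\Big(\min_{i\in F}a_i-\max_{j\notin F}a_j\Big)_+,\qquad E=\sum_{F\neq\emptyset}\theta^{|F|}\Delta_FV_F,$$
where a maximum over the empty set is $0$. Each $\Delta_F$ is locally Lipschitz, with $|\dot\Delta_F|\le\sum_i\dot a_i$. Also $|\xi|\le|w|/\min_ia_i(0)$. Therefore, after some time $t_0$,
$$\sum_F\theta^{|F|}\dot\Delta_FV_F\le\frac\gamma2|w|^2. \tag{12}$$

At a fixed time, label the agents so that $a_1\ge\dots\ge a_N$, and put $a_{N+1}=0$. Then $\Delta_F=0$ unless $F=\{1,\dots,r\}$ for some $r$. For that set, $\Delta_F=a_r-a_{r+1}\le m_F$. Moreover,
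$$\sum_{r\ge i}\theta^r(a_r-a_{r+1})\ge\theta^ia_i,\qquad \sum_{r<j}\theta^r\le2\theta^{j-1}.$$
Summing (11) with these weights gives
$$\sum_F\theta^{|F|}\Delta_F\dot V_F\le-\sum_j\big(\gamma\theta^j-2B\theta^{j-1}\big)|w_j|^2+2B\theta^N|h|^2\le-\gamma|w|^2+2B\theta^N|h|^2.$$
Together with (12), this yields $\dot E\le-\frac\gamma2|w|^2+2B\theta^N|h|^2$ for $t\ge t_0$. Integrating and using $E\ge0$ proves the claim with $C_0^2=4B\theta^N/\gamma$. ∎

### B. Proof of Proposition 1

The second equation in (3) has the form (9), with $\xi=z$, $a_i=d_i$ and $h=HG\rho+Kz-K^2y$. For any $M',\gamma>0$, the adaptation law gives
$$\int_0^t(M'-2\gamma d_i)_+|z_i|^2\le\frac{(M'-2\gamma d_i(0))_+^2}{4\gamma\mu_i}. \tag{13}$$

Consider an initial time interval on which the bounds $\bar g,\underline g$ hold and $|h|\le M(1+|e|)$. Put $V=V_{\mathcal N}(z)+|y|^2$ and $\underline k=\min_ik_i$. By (3), (10) and Young's inequality,
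$$\dot V\le-\underline k(V-1)+\sum_i(M'-2\gamma d_i)_+|z_i|^2,$$
where $M'$ depends only on $M,b,\underline k$. By (13),
$$V(t)\le\max\{V(0),1\}+\sum_i\frac{(M'-2\gamma d_i(0))_+^2}{4\gamma\mu_i}. \tag{14}$$
Under the hypotheses of part 3, the constants are global, so $e$ is bounded.

For part 2, choose $R$ so that the set $\{V\le\max(1,\max_{|e|\le R_0}V)\}$ lies in $\{|e|<R\}$. Take the constants for $|e|\le R$, and put $d_*=M'/(2\gamma)$. Then (14) prevents $|e|$ from reaching $R$.

For part 1, the gains grow at most linearly, so the solution is global. Since $h$ is bounded, (10) gives for every $\varepsilon>0$ a constant $M_\varepsilon$ with
$$\dot V_{\mathcal N}\le-V_{\mathcal N}+\varepsilon+\sum_i(M_\varepsilon-2\gamma d_i)_+|z_i|^2.$$
The sum is integrable by (13), so $\limsup_{t\to\infty} V_{\mathcal N}\le\varepsilon$. Thus $z\to0$, and then $y\to0$ by (3). ∎

### C. Proof of Theorem 1

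By Proposition 1, $e\to0$ and $\dot d_i\to0$. Along the solution, $G=G(t,e(t))$ satisfies the bounds of Appendix A. Fix the corresponding $C_0$.

We use one averaging fact. Let $\phi$ be a smooth function of $\omega t$, or a bounded measurable periodic function. Then $\int_0^t(\phi-\langle\phi\rangle)$ is bounded. In the first case this follows from the Fourier series and the Diophantine condition. Integration by parts gives, for every positive nonincreasing $C^1$ weight $\psi$,
$$\int_0^t\psi\phi=\langle\phi\rangle\int_0^t\psi+O(1). \tag{15}$$

We argue by induction on $\ell\in\{1,\dots,L+1\}$. Suppose that (6) and (7) hold for all levels $r<\ell$. Put
$$U=U_{\ell-1},\qquad Z(t)=1+\|z_U\|_t.$$
Write $\phi_1\approx\phi_2$ if $\|\phi_1-\phi_2\|_t\le CZ(t)$ for all $t$. In particular, $\phi\approx0$ for every $\phi\in L^2$. Define
$$\bar e=(\bar y,\bar z)=\sum_{r=1}^{\ell-1}\tau^{-\alpha_r}\big(\eta^{(r)},\zeta^{(r)}\big),\qquad \bar v=\sum_{r=1}^{\ell}\tau^{-\alpha_{r-1}}q^{(r)}.$$

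**Step 1: The equation for the remainder.** The first equation in (3) gives $\|y_U\|_t\le CZ$. With the induction hypothesis, this shows that $e\approx\bar e$. Also $\bar e=O(\tau^{-1/3})$ and $\tau^{-2/3}\in L^2$. Lipschitz continuity and Taylor's formula therefore give
$$\rho(t,e)\approx\rho(t,\bar e)\approx q^{(1)}+\rho'(t;\bar e). \tag{16}$$
Since $\ddot\eta^{(r)}=\dot\zeta^{(r)}-K\zeta^{(r)}+K^2\eta^{(r)}$, we have
$$\dot{\bar z}-Kz+K^2y\approx\sum_{r<\ell}\tau^{-\alpha_r}\ddot\eta^{(r)},$$
and the right side is $O(\tau^{-1/3})$. Furthermore,
$$\tau^{-1/3}|G^{-1}-G_0^{-1}|\le C\big(|e-\bar e|+\tau^{-2/3}\big)\approx0.$$
By (5), these relations imply
$$\rho(t,e)-G^{-1}H^{-1}(\dot{\bar z}-Kz+K^2y)\approx\bar v.$$
Substituting into (3), we obtain
$$\dot z-\dot{\bar z}\approx HG(\bar v-v). \tag{17}$$

**Step 2: Proof that $v\approx\bar v$.** Let $\Lambda>0$ be a constant, chosen below. The constants in $\approx$ may depend on $\Lambda$, but $C_0$ does not. Put $a_i=d_i+\Lambda$ for $i\in U$, and $a_i=d_i$ otherwise. Define
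$$\chi=A^{-1}\bar v,\qquad \xi=z-\chi.$$
The vectors $A\xi$ and $v-\bar v$ differ only by $\Lambda z_i$ in the components $i\in U$. Thus $A\xi\approx v-\bar v$. By (17), $\xi$ solves (9) with
$$h\approx\dot{\bar z}-\dot\chi. \tag{18}$$
We estimate the right side in three cases.

*Case $i\in S_r$ with $r<\ell$.* The signals $q_i^{(1)},\dots,q_i^{(r-1)}$ vanish. With (6), this gives
$$\dot{\bar v}_i=\tau^{-\alpha_{r-1}}\dot q_i^{(r)}+O(\tau^{-\alpha_r}),\qquad \frac1{d_i}=\frac{\tau^{-\beta_r}}{\lambda_i}+O(\tau^{-2\beta_r}).$$
Consequently,
$$\dot\chi_i-\dot{\bar z}_i=O(\tau^{-\alpha_r-\beta_r})-\bar v_i\,\dot d_i/d_i^2.$$
The first term is in $L^2$ because $\alpha_r+\beta_r=(1+\beta_r)/2>1/2$. The second is bounded and integrable, so it is also in $L^2$.

*Case $i\in U\setminus S_\ell$.* Here $\chi_i=\bar z_i=0$.

*Case $i\in S_\ell$.* Here $\bar z_i=0$ and $\chi_i=\psi_iq_i^{(\ell)}$, where $\psi_i=\tau^{-\alpha_{\ell-1}}/a_i$. The function $\psi_i$ is positive and nonincreasing with bounded derivative, so $\dot\psi_i\in L^2$. Using this, and (15) with weight $\psi_i^2$, we get
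$$\|\dot\chi_i\|_t\le\sup|\dot q_i^{(\ell)}|\,\|\psi_i\|_t+C,\qquad \big\langle|q_i^{(\ell)}|^2\big\rangle^{1/2}\|\psi_i\|_t\le\|\chi_i\|_t+C.$$
Hence $\|\dot\chi_{S_\ell}\|_t\le\sigma\|\chi_{S_\ell}\|_t+C$, where $\sigma$ depends only on $q^{(\ell)}$. We take $\sigma=0$ if $S_\ell$ is empty. Since $\chi=z-\xi$ and $a_i\ge\Lambda$ on $U$,
$$\|\chi_{S_\ell}\|_t\le Z+\Lambda^{-1}\|A\xi\|_t.$$

The three cases, (18) and Lemma 1 give
$$\|A\xi\|_t\le C_0\sigma\Lambda^{-1}\|A\xi\|_t+CZ.$$
Choose $\Lambda=2C_0\sigma+1$ and absorb the first term on the right. We conclude that
$$\|v-\bar v\|_t\le CZ(t). \tag{19}$$

**Step 3: Closing the induction.** The identities (8) give $Z^3\le C(1+\|v_U\|_t)$. By (19), $Z^3\le C(Z+\|\bar v_U\|_t)$, and hence
$$Z^3\le C(1+\|\bar v_U\|_t). \tag{20}$$
Note that $\bar v_U=\tau^{-\alpha_{\ell-1}}q_U^{(\ell)}$.

If $\ell=L+1$, then $\bar v_U=0$, so $Z$ is bounded. Thus $z_U\in L^2$. By (3) and (8), $y_U\in L^2$ and the gains in $U_L$ converge.

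Now let $\ell\le L$ and $i\in S_\ell$. Since $1-2\alpha_{\ell-1}=3\beta_\ell$, (4) and (15) give
$$3\mu_i\|\bar v_i\|_t^2=\lambda_i^3\tau^{3\beta_\ell}+O(1).$$
By (19) and (20),
$$Z+\|v-\bar v\|_t\le C\tau^{\beta_\ell/2}. \tag{21}$$
The second identity in (8) then yields
$$d_i^{3/2}=\sqrt{3\mu_i}\,\|v_i\|_t+O(1)=\lambda_i^{3/2}\tau^{3\beta_\ell/2}\big(1+O(\tau^{-\beta_\ell})\big),$$
which proves (6).

For (7), use (6) to write
$$z_i-\tau^{-\alpha_\ell}\zeta_i^{(\ell)}=\frac{v_i-\bar v_i}{d_i}+O(\tau^{-\alpha_\ell-\beta_\ell}).$$
The last term is in $L^2$. By (6) and (21), the integral of $|v_i-\bar v_i|^2/d_i^2$ over $2^p\le\tau\le2^{p+1}$ is at most $C2^{-p\beta_\ell}$. These bounds are summable, so the $z$ component of (7) holds.

Finally, $\phi=y_i-\tau^{-\alpha_\ell}\eta_i^{(\ell)}$ satisfies
$$\dot\phi+k_i\phi=z_i-\tau^{-\alpha_\ell}\zeta_i^{(\ell)}+O(\tau^{-1})\in L^2.$$
Hence $\phi\in L^2$, and the induction is complete. The last assertion of the theorem follows because $S_1$ is the set of inexact agents. ∎

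### D. Proof of Theorem 2

For $\ell=1$ we have $\bar e=0$, so Appendix C does not use Taylor's formula. It needs only (15) and the essential boundedness of $\dot q^{(1)}$, which hold under Assumption 4. This proves the claim for inexact agents, and also the whole theorem when $S_1=\emptyset$.

Otherwise, (21) with $\ell=1$ gives $\|v_i\|_t=O(\tau^{1/6})$ for $i\in U_1$. By (8),
$$Z:=1+\|z_{U_1}\|_t=O(\tau^{1/18}). \tag{22}$$

We now adapt Steps 1 and 2 for $\ell=2$. Put $w=(\eta^{(1)},\zeta^{(1)})$, and replace Taylor's formula in (16) by
$$\rho(t,\tau^{-1/3}w)=q^{(1)}+\tau^{-1/3}\big(\rho'(t;w)+R(t)\big).$$
The remainder $R$ is bounded by Assumption 2. For each fixed $s$, periodicity and the definition of $\rho'$ give $R(s+pT)\to0$ as the integer $p\to\infty$. By dominated convergence, $\int_{pT}^{(p+1)T}|R|^2\to0$. Therefore $\|\tau^{-1/3}R\|_t=o(\tau^{1/6})$.

Given $\varepsilon>0$, choose a smooth $T$-periodic $\tilde q$ with $\langle|q^{(2)}-\tilde q|^2\rangle\le\varepsilon^2$. Set $\bar v=q^{(1)}+\tau^{-1/3}\tilde q$. Step 1 now gives (17) with the additional term
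$$\tau^{-1/3}HG\big(R+q^{(2)}-\tilde q\big).$$
By (15), the $\|\cdot\|_t$ norm of this term is at most $2\varepsilon\bar g|H|\tau^{1/6}+C$.

Apply Step 2 with $\tilde q$ in place of $q^{(2)}$, and with $\{i\in U_1:\tilde q_i\not\equiv0\}$ in place of $S_2$. Carrying the additional term in $h$, we obtain
$$\|v-\bar v\|_t\le4C_0\bar g|H|\,\varepsilon\,\tau^{1/6}+C_\varepsilon Z.$$
The constant $C_0$ does not depend on $\varepsilon$. Divide by $\tau^{1/6}$, use (15) and (22), and let first $t\to\infty$ and then $\varepsilon\to0$. For $i\in U_1$, this gives
$$\tau^{-1/3}\|v_i\|_t^2\to3\big\langle|q_i^{(2)}|^2\big\rangle.$$
The second identity in (8) completes the proof. ∎

### E. Proof of Theorem 3

Take $f_i=0$, $g_i=I$ and $x_0=0$. Let $\mathbf s_1,\dots,\mathbf s_n$ be the standard basis of $\mathbb R^n$, and define
$$u_{i,nn}=\begin{cases}\mathbf s_1,&i\in S_1,\\ \mathbf s_r\mathbf s_{r-1}^\top(x_{i,1}+c_i),&i\in S_r,\ 2\le r\le L,\\ 0,&\text{otherwise.}\end{cases}$$
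Then $\rho=u_{nn}$ and $x_{i,1}+c_i=(H^{-1}y)_i$. Assumptions 2 and 3 and the hypotheses of Proposition 1(3) hold.

We claim that $q_i^{(\ell)}$ is a constant positive multiple of $\mathbf s_\ell$ for $i$ in the prescribed set $S_\ell$, and is zero otherwise. Here $S_{L+1}=\emptyset$. The claim holds for $\ell=1$.

Suppose that it holds for some $\ell\le L$. Then $\eta^{(\ell)}=K^{-1}\zeta^{(\ell)}$ is constant. Since all $p_{ij}>0$, every $(H^{-1}\eta^{(\ell)})_i$ is a positive multiple of $\mathbf s_\ell$. For $i\in S_r$ with $r\ge2$, (5) gives
$$q_i^{(\ell+1)}=\mathbf s_r\mathbf s_{r-1}^\top(H^{-1}\eta^{(\ell)})_i.$$
This is a positive multiple of $\mathbf s_{\ell+1}$ if $r=\ell+1$, and is zero otherwise. For all other agents, $q_i^{(\ell+1)}=0$. The recursion therefore returns the prescribed sets, and Theorem 1 applies. ∎

### F. Proof of Remark 3

Appendices A–D use the graph only through the invertibility of $H$ and the inequalities (10). For the directed graphs in Remark 3, $\mathcal L+\mathcal B=[m_{ij}]$ is a nonsingular M-matrix. Its inverse is nonnegative [15], so $\pi^\top=\mathbf 1^\top(\mathcal L+\mathcal B)^{-1}$ has positive entries. Since $m_{ij}\le0$ for $i\ne j$, we have $\sum_{i\in F}\pi_im_{ij}\ge1$ for every $j\in F$.

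With scalar $G_i$, (9) implies
$$\frac{d}{dt}|\xi_i|\le-\sum_jm_{ij}G_ja_j|\xi_j|+|h_i|.$$
Hence $W_F=\sum_{i\in F}\pi_i|\xi_i|$ satisfies
$$\dot W_F\le-\underline g\sum_{j\in F}a_j|\xi_j|+b'\big(|h|+|(A\xi)_{F^c}|\big),$$
where $b'$ depends only on $H$ and $\bar g$. Because $W_F\ge\pi_j|\xi_j|$ for $j\in F$, the functions $V_F=W_F^2$ satisfy (10). ∎
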